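# Approximating Budget-Constrained Markov Decision Processes Is Inherently Sequential Unless PSPACE = EXP

Claude

*Autonomous unpublished manuscript*

***Abstract*—With a fixed discount factor, value iteration solves a Markov decision process (MDP) of size $N$ to inverse-polynomial accuracy in $O(\log N)$ sweeps. Multiplicative-weights methods handle expected budget constraints as well, if the budgets may be slightly overused. Their number of sweeps, however, grows with the width $W$, the largest factor by which a policy can overuse a budget. For positive linear programs this dependence can be removed. We show that for MDPs it cannot, unless PSPACE = EXP. Under that assumption, no deterministic algorithm running in polylogarithmic parallel time can meet the budgets of a feasible instance even to within a factor of $2^{(\log N)^{1-\varepsilon}}$. This holds for every fixed rational discount factor, with two actions per state, fair coin flips, $O(\log N)$-bit data, and budgets that each cap the occupancy of one state. For constant overuse, stronger hypotheses give tight bounds. The known linear dependence on $W$ cannot be improved to $W^{1-\delta}$ unless circuit evaluation admits a polynomial parallel speedup with quasi-polynomially many processors. For MDPs with a fixed number $H$ of stages, we give a width-independent algorithm that uses $(\log N)^{O(H)}$ sweeps. If circuit evaluation needs polynomial space, this exponent must grow linearly with $H$. The lower bounds concern parallel time, not total work.**

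## I. Introduction

A budget-constrained Markov decision process (MDP) asks for a policy that maximizes expected discounted reward while keeping each of $m$ expected discounted costs within its budget [1]. Without budgets, the standard tool is value iteration. For a fixed discount factor it needs only logarithmically many sweeps, and each sweep updates all states independently.

Caramanis, Dimitrov, and Morton [4] ask whether budgets make the problem intrinsically harder, and they give two reductions to the unconstrained problem. The first makes $\mathrm{poly}(m,\log U)$ calls to an unconstrained solver, where $U$ measures the magnitude of the input. The second may overuse each budget by a factor of $1+\eta$, and its stated cost is $O(\log m\cdot\mathrm{poly}(\log U)/\eta^2)$ calls. Its analysis uses $16(B/b_{\min})^2\ln m/\eta^2$ rounds and treats $B/b_{\min}$ as a constant. Here $B$ bounds the cost of any policy and $b_{\min}$ is the smallest budget. This ratio bounds the *width* $W$, the largest factor by which a policy can overuse a budget, and it is large whenever a budget is very restrictive. Later methods improve the dependence on accuracy, but they work with additive error [15] or are designed for few constraints [8].

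There is good reason to expect that the width can be removed. Luby and Nisan [16] remove it for packing and covering linear programs, and Diakonikolas and Kornowski [6] recently reduced the number of rounds for those problems to $\tilde O(1/\eta)$. Young [22] removes it for mixed packing and covering, which includes one-stage MDPs. With deterministic transitions and capacity constraints, an $H$-stage MDP is a flow problem on short paths, and $\mathrm{poly}(H,\log N,1/\eta)$ rounds suffice for instances of size $N$ [2], [10].

Our main result is that this expectation fails. We reduce the evaluation of an arbitrary circuit with $g$ gates, however deep, to a constrained MDP of quasi-polynomial size with $O(\log g)$ stages (Theorem III.1). Either the budgets can be met, or every policy overuses one of them by more than a prescribed factor $\gamma$. The width is at most $4g\gamma$. Hence, unless PSPACE = EXP, no deterministic algorithm achieves overuse $2^{(\log N)^{1-\varepsilon}}$ in polylogarithmically many sweeps. Further, a dependence on the width of $W^{1-\delta}$ would give a polynomial parallel speedup for evaluating every circuit, using quasi-polynomially many processors (Theorem III.2).

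Our second result shows how far width independence does extend. For $H$-stage MDPs, we achieve overuse $1+\eta$ in $(H\log(NU)/\eta)^{O(H)}$ sweeps (Theorem IV.2). If circuit evaluation needs space $g^{\Omega(1)}$, then the exponent must be linear in $H$ (Theorem III.2).

Earlier hardness results do not reach this regime. Solving an unconstrained MDP exactly is P-complete [17], but with a fixed discount factor that proof depends on exponentially small differences in value. Solving a positive linear program exactly is also P-complete [20], although approximating it is easy. The P-completeness of approximate linear programming [19] depends on enforcing the constraints exactly. Klein and Young [13] prove a lower bound linear in the width, but only for algorithms that access the underlying polytope through an optimization oracle. Our bounds apply to algorithms that see the whole MDP.

Our reduction borrows from interactive proofs. Searching a computation for its first disputed step, with the help of low-degree encodings, is due to Feige and Kilian [7], who show that refereed games between two provers capture EXP. Hiding a point on a random line goes back to Beaver and Feigenbaum [3]. No-signaling proofs show a related contrast: two provers give PSPACE, by way of Young's algorithm [11], while polynomially many give EXP [12]. A constrained MDP has neither a second strategic player nor hidden information. The new step is to let random transitions play the prover and let the budgets do the hiding.

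Section II fixes notation and the model of computation. Section III gives the reduction and its consequences. Section IV gives the upper bounds, and Section V summarizes.

## II. Basics of Constrained MDPs and Parallel Time

We follow the notation of [4]. State $s\in\mathcal S$ has action set $A_s$ and initial probability $w_s$. The discount factor $\alpha\in(0,1)$ is a fixed rational number, absorbed into the transition probabilities $p(s'\mid s,a)$. The expected discounted occupancies of all policies form the polytope

$$\mathbb X=\Big\{\mathbf x\ge 0:\ \sum_{a\in A_s}x_{s,a}-\sum_{s',a}p(s\mid s',a)\,x_{s',a}=w_s,\ s\in\mathcal S\Big\}.$$

Given costs $\mathbf C\ge0$ and budgets $\mathbf b>0$, the constrained MDP is

$$\max\{\mathbf r^\intercal\mathbf x:\ \mathbf x\in\mathbb X,\ \mathbf C\mathbf x\le\mathbf b\}.\tag{1}$$

The *overuse* of $\mathbf x$ is $\max_i(\mathbf C\mathbf x)_i/b_i$, and the *width* $W$ is the largest overuse on $\mathbb X$. The size $N$ counts states, state-action pairs, budgets, and nonzero coefficients. We let $U$ be an integer such that every input number is a multiple of $1/U$ of magnitude at most $U$.

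An MDP has $H$ *stages* if its states form layers $\mathcal S_1,\dots,\mathcal S_H$, the process starts in $\mathcal S_1$, and each transition either enters the next layer or stops. Stopping means entering a cost-free absorbing state, which we leave out of the notation.

The problem $\mathrm{Gap}(\gamma)$ is to distinguish instances in which model (1) is feasible from instances in which every policy has overuse greater than $\gamma$.

A *parallel algorithm* is a deterministic PRAM with $N^{O(1)}$ processors and $O(\log N)$-bit words. We use two standard facts [9], [14]. Parallel time $T$ can be simulated in space $(T\log N)^{O(1)}$, with an absolute constant in the exponent. Circuit evaluation is P-complete under logarithmic-space reductions.

A *round* is any computation that takes parallel time $\mathrm{polylog}\,N$. Examples are a sweep of value iteration, an update of all Lagrange multipliers, and the solution of polynomially many unconstrained MDPs to accuracy $2^{-\mathrm{polylog}\,N}$ relative to their largest reward. On an MDP with $O(\log N)$ stages, exact backward induction and exact policy evaluation are also rounds. Lower bounds on parallel time therefore limit the number of sweeps, or of adaptive solver calls, in any algorithm built from rounds.

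All our hard instances have $O(\log N)$ stages. On such instances, an algorithm that finds a stationary policy of overuse at most $\gamma$ whenever model (1) is feasible also solves $\mathrm{Gap}(\gamma)$: we stop it at its time bound and evaluate its output.

## III. An Interactive Proof Approach

This section turns a circuit into a constrained MDP. Nature makes uniformly random claims about the circuit, and the controller decides which claims to examine. If the circuit outputs 1, then nature is occasionally entirely truthful, and the controller cannot stop that probability from collecting on a few terminal states. If the circuit outputs 0, then the controller can spread the probability thinly.

**Circuits and Fingerprints.** Fix integers $k\ge2$, $h\ge1$, and $\gamma\ge1$. A circuit has $g=k^h$ gates, numbered $0,\dots,g-1$, and gate $u$ names two gates $\mathrm{in}_1(u)$ and $\mathrm{in}_2(u)$. Its input bits and its value are

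$$\tau_{u,j}=\begin{cases}\tau_{\mathrm{in}_j(u)}&\text{if }\mathrm{in}_j(u)<u\\0&\text{otherwise,}\end{cases}\qquad\tau_u=\mathrm{NAND}(\tau_{u,1},\tau_{u,2}).$$

The output is $\tau_{g-1}$. Any circuit of fan-in two with specified inputs can be put in this form with a constant-factor increase in size, and then padded at the front to $k^h$ gates.

Let $d=h(k-1)$, let $q$ be the least power of two with $q\ge8gd\gamma$, and let $\mathbb F$ be the field with $q$ elements. Fix distinct $a_0,\dots,a_{k-1}\in\mathbb F$ and a set $\mathbb T\subseteq\mathbb F\setminus\{0\}$ of size $q/2$. Write gate $u$ in base $k$ as $u_1\cdots u_h$, most significant digit first. Associate with it the point $\boldsymbol\omega_u=(a_{u_1},\dots,a_{u_h})$ and the polynomial

$$\chi_u(\mathbf z)=\prod_{r=1}^h\prod_{e\ne u_r}\frac{z_r-a_e}{a_{u_r}-a_e}.$$

This polynomial has total degree $d$. It equals 1 at $\boldsymbol\omega_u$ and 0 at the point of every other gate.

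A *block* $I$ is a string of at most $h$ digits, identified with the set of gates that begin with it. The children of a block are its $k$ extensions by one digit. The *fingerprint* of $I$ is $F_I=\sum_{u\in I}\tau_u\chi_u$. Fingerprints appear only in the analysis, and the reduction never computes them.

For a gate $u$, let $\mathcal B(u)$ consist of the $kh$ blocks $u_1\cdots u_{r-1}e$ with $1\le r\le h$ and $0\le e<k$. Let $\mathcal L(u)$ consist of those with $e<u_r$. The blocks in $\mathcal L(u)$ partition the gates that precede $u$, so

$$\sum_{I\in\mathcal L(u)}F_I(\boldsymbol\omega_{\mathrm{in}_j(u)})=\tau_{u,j},\qquad j=1,2.\tag{2}$$

**The Decision Process.** Until the last transition, the state is the entire history. All of nature's draws are uniform.

1) Nature draws $\mathbf z\in\mathbb F^h$.
2) For $r=1,\dots,h$, nature draws a *claim* $\sigma_I\in\mathbb F$ for each child $I$ of the block $u_1\cdots u_{r-1}$, and the controller then chooses the digit $u_r$.
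3) The digits now specify a gate $u$. Nature draws two bits $\boldsymbol\beta=(\beta_1,\beta_2)$, and the controller chooses $j\in\{1,2\}$. Write $\boldsymbol\omega=\boldsymbol\omega_{\mathrm{in}_j(u)}$.
4) Nature draws $t\in\mathbb T$. For each $I\in\mathcal B(u)$, it then draws a univariate polynomial $f_I$ of degree at most $d$, subject to $f_I(t)=\sigma_I$.

Let $\mathbf v=(\mathbf z-\boldsymbol\omega)/t$, so that the line $X\mapsto\boldsymbol\omega+X\mathbf v$ passes through $\boldsymbol\omega$ at $0$ and through $\mathbf z$ at $t$. The history *passes* if all of the following hold:

- (a) For $1\le r<h$, the claim for $u_1\cdots u_r$ is the sum of the claims for its children.
- (b) $\sigma_u=\mathrm{NAND}(\beta_1,\beta_2)\,\chi_u(\mathbf z)$.
- (c) If $u=g-1$, then $\mathrm{NAND}(\beta_1,\beta_2)=1$.
- (d) $\sum_{I\in\mathcal L(u)}f_I(0)=\beta_j$.

A history that does not pass stops. A history that passes enters a terminal state with the *label*

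$$\lambda=\big(u,\ j,\ \mathbf v,\ \boldsymbol\beta,\ (f_I)_{I\in\mathcal B(u)}\big).$$

The label omits $t$. It records the line, but not where $\mathbf z$ lies on it.

For each pair $(u,j)$ there are $1/\kappa$ labels, where $\kappa=\frac14q^{-h-kh(d+1)}$. Each label has its own budget. Its terminal state charges cost 1 to that budget and then stops, and there are no other costs. All terminal states are reached at the same time $D$, which here is $h+1$. We set every budget to

$$b=\alpha^D\,\frac{\kappa}{4g\gamma}.$$

A policy is thus feasible exactly when it reaches every label with probability at most $\kappa/(4g\gamma)$.

Complete histories, passing or not, correspond bijectively to pairs $(\lambda,t)$, through $\mathbf z=\boldsymbol\omega+t\mathbf v$ and $\sigma_I=f_I(t)$. Along each history, the probabilities of nature's draws multiply to

$$q^{-h}\cdot q^{-kh}\cdot\tfrac14\cdot|\mathbb T|^{-1}\cdot q^{-khd}=\kappa/|\mathbb T|.$$

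Fix a policy, possibly randomized, and let $\xi(\lambda,t)\in[0,1]$ be the product of the probabilities of its $h+1$ choices along that history. Then

$$\Pr[\lambda]=\frac{\kappa}{|\mathbb T|}\sum_{t\in\mathbb T:\ (\lambda,t)\text{ passes}}\xi(\lambda,t).\tag{3}$$

In particular $\Pr[\lambda]\le\kappa$, so the width is at most $4g\gamma$.

**When the Output Is 1.** Call a label *honest* if $\boldsymbol\beta=(\tau_{u,1},\tau_{u,2})$ and $f_I(X)=F_I(\boldsymbol\omega+X\mathbf v)$ for every $I\in\mathcal B(u)$. There is one honest label $\lambda^*(u,j,\mathbf v)$ for each triple $(u,j,\mathbf v)$, and so there are $2gq^h$ in all.

For every $t\in\mathbb T$, the history $(\lambda^*,t)$ has the true claims $\sigma_I=F_I(\mathbf z)$, and it passes. Conditions (a) and (b) follow from the definition of fingerprints, (c) holds because the output is 1, and (d) is equation (2).

Fix any policy. Let $\xi_{\mathbf z}(u,j)$ be the probability that it chooses $(u,j)$ when nature draws $\mathbf z$ and then supplies only true claims and true input bits. Given $\mathbf z$, these are determined by the controller's earlier choices. Hence $\sum_{u,j}\xi_{\mathbf z}(u,j)=1$. For fixed $u$, $j$, and $t\neq0$, the map $\mathbf v\mapsto\boldsymbol\omega+t\mathbf v$ permutes $\mathbb F^h$. Equation (3) gives

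$$\sum_{u,j,\mathbf v}\Pr[\lambda^*(u,j,\mathbf v)]=\frac{\kappa}{|\mathbb T|}\sum_{t\in\mathbb T}\sum_{u,j}\sum_{\mathbf z\in\mathbb F^h}\xi_{\mathbf z}(u,j)=\kappa q^h.$$

Some honest label therefore has probability at least $\kappa/(2g)$. Every policy has overuse at least $2\gamma$.

**When the Output Is 0.** Call a claim *false* if $\sigma_I\ne F_I(\mathbf z)$. Consider the following deterministic policy. In step 2 it chooses the first child with a false claim, or the last child if no claim is false. In step 3 it chooses a $j$ with $\beta_j\ne\tau_{u,j}$, if there is one. We show that every passing history of this policy has two properties.

First, the claims for all blocks in $\mathcal L(u)$ are true, because the policy never skips a false claim.

Second, $\beta_j\ne\tau_{u,j}$. To see this, we show by induction on $r$ that the block $u_1\cdots u_r$ contains gate $g-1$ or has a false claim. The block with $r=0$ contains gate $g-1$. From a block containing that gate, the policy moves to a child with a false claim or to the last child, which also contains the gate. From a block with a false claim, condition (a) guarantees a child with a false claim, and the policy moves to one.

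Now take $r=h$. If $u=g-1$, then (c) gives $\mathrm{NAND}(\beta_1,\beta_2)=1\ne\tau_u$. Otherwise $\sigma_u\ne\tau_u\chi_u(\mathbf z)$, and (b) gives $\mathrm{NAND}(\beta_1,\beta_2)\ne\tau_u$. In both cases one of the two bits is wrong, and the policy chooses it.

Suppose the policy reaches the label $\lambda$ with positive probability, and consider

$$E_\lambda(X)=\sum_{I\in\mathcal L(u)}\big(f_I(X)-F_I(\boldsymbol\omega+X\mathbf v)\big).$$

This polynomial has degree at most $d$, and it does not depend on $t$. By (d), equation (2), and the second property, $E_\lambda(0)=\beta_j-\tau_{u,j}\ne0$. By the first property, $E_\lambda(t)=0$ for every $t$ that contributes to the sum in (3). At most $d$ values of $t$ can therefore contribute, and

$$\Pr[\lambda]\le\frac{\kappa d}{|\mathbb T|}=\frac{2d\kappa}{q}\le\frac{\kappa}{4g\gamma}.$$

The policy meets every budget.

**Size of the Instance.** Merging consecutive draws of nature gives $h+1$ layers of decision states and one layer of terminal states. There are $2g/\kappa$ labels and $gq/\kappa$ complete histories. Since $d<g$, we have $\log N=\Theta(k^2h^2\log(g\gamma))$ and $U=N^{O(1)}$.

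We construct $\mathbb F$ by an exhaustive parallel search for an irreducible polynomial. Testing one history and computing its label requires looking up $\mathrm{in}_j(u)$ and performing $(\log N)^{O(1)}$ bit operations. Treating all histories at once builds the MDP in parallel time $(\log N)^{O(1)}$, with an absolute constant in the exponent.

Because $q$ is a power of two, each draw of nature is a string of fair bits. In step 4, these bits give $t$ and the nonconstant coefficients of each $f_I$. When $k=2$, we can therefore let each transition carry one coin flip or one binary choice. This changes $D$ to $\Theta(\log N)$ and leaves all probabilities unchanged. The bounds on $N$ and $U$ still hold. The following theorem collects these facts.

**Theorem III.1.** *Fix a rational discount factor in $(0,1)$. Given integers $k\ge2$, $h\ge1$, $\gamma\ge1$ and a circuit with $g=k^h$ gates, one can construct, in parallel time $(\log N)^{O(1)}$, a constrained MDP with $h+2$ stages, $\log N=\Theta(k^2h^2\log(g\gamma))$, $U=N^{O(1)}$, and $W\le4g\gamma$. Each budget caps the occupancy of one state, and:*

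1) *If the circuit outputs 0, then a deterministic stationary policy meets every budget.*
2) *If the circuit outputs 1, then every policy has overuse at least $2\gamma$.*

*For $k=2$, the same holds with $O(\log N)$ stages, at most two actions per state, and transitions that are deterministic or fair coin flips.*

**Consequences for Parallel Time.** We apply Theorem III.1 with three choices of parameters.

First, fix $\varepsilon\in(0,1)$ and an integer $c\ge2/\varepsilon$, and take $k=2$ and $\gamma=2^{h^c}$. Then $\log N=\Theta(h^{c+2})$, so $\gamma\ge2^{(\log N)^{1-\varepsilon}}$ for large $h$. An algorithm for this gap with parallel time $\mathrm{polylog}\,N$ would evaluate circuits in space $\mathrm{polylog}\,g$. Every problem in P could then be solved in polylogarithmic space. Padding the inputs of any language in EXP to exponential length would give EXP = PSPACE.

Second, take $k=2$ and a constant $\gamma$. Then $W=O(g)$ and $N=2^{O(\log^3g)}$. Parallel time $W^{1-\delta}\,\mathrm{polylog}\,N$ becomes parallel time $g^{1-\delta}\,\mathrm{polylog}\,g$ for circuit evaluation.

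Third, fix $H\ge3$ and a constant $\gamma$. Given a circuit with $g_0$ gates, take $h=H-2$ and $k=\lceil g_0^{1/h}\rceil$. Then $\log N=O(k^2\log k)=O(g_0^{3/h})$, with constants that depend on $H$ and $\gamma$. Suppose $H$-stage instances can be solved in parallel time $O((\log N)^c)$, where $c\ge1$. Simulating the reduction and this algorithm evaluates the circuit in space $O(g_0^{3c_0c/h})$, for an absolute constant $c_0$. If circuit evaluation is impossible in space $O(g_0^\delta)$, then $c>\delta(H-2)/(3c_0)$.

**Theorem III.2.** *Fix a rational discount factor in $(0,1)$, constants $\varepsilon,\delta\in(0,1)$, and an integer $\gamma\ge1$. Consider deterministic parallel algorithms on instances with $U=N^{O(1)}$ in which each budget caps the occupancy of one state.*

1) *If $\mathrm{Gap}(2^{(\log N)^{1-\varepsilon}})$ can be solved in parallel time $\mathrm{polylog}\,N$, then* PSPACE = EXP.
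2) *If $\mathrm{Gap}(\gamma)$ can be solved in parallel time $W^{1-\delta}\,\mathrm{polylog}\,N$, then every circuit with $g$ gates can be evaluated in parallel time $g^{1-\delta}\,\mathrm{polylog}\,g$ with $2^{O(\log^3g)}$ processors.*
3) *If circuits with $g$ gates cannot be evaluated in space $O(g^\delta)$, then there is a $c>0$ such that, for every sufficiently large fixed $H$, $\mathrm{Gap}(\gamma)$ on $H$-stage instances cannot be solved in parallel time $O((\log N)^{cH})$.*

*Parts 1 and 2 hold even for instances with two actions per state and transitions that are deterministic or fair coin flips.*

We know of no speedup of the kind in part 2; see [5], [9] for background on polynomial speedups. For the hypothesis of part 3, the best space bound we know is $\sqrt g\,\mathrm{polylog}\,g$, due to Williams [21].

The hardness does not depend on infeasibility. Add an initial state where the controller either quits, at no cost and for no reward, or enters the process for reward 1. Multiply the budgets by $\alpha$. Model (1) is now always strictly feasible. If the output is 0, its optimal value is 1. If the output is 1, a policy with reward $\theta$ has overuse at least $2\gamma\theta$. So it is equally hard to obtain a $1/\sqrt\gamma$ fraction of the optimal reward with overuse at most $\sqrt\gamma$.

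## IV. A Nested Pricing Approach

This section gives upper bounds that match parts 2 and 3 of Theorem III.2. We scale the rows of $\mathbf C$ so that every budget equals 1, and we call $(\mathbf C\mathbf x)_i$ the *load* of budget $i$. The scaled costs are at most $U^2$. We assume that model (1) is feasible and seek a policy of small overuse.

**Dependence on the Width.** The linear upper bound is known, and we recall its proof. Start with prices $y_i=1$. In each of $T$ rounds, find $\mathbf x^t\in\mathbb X$ minimizing $\mathbf y^\intercal\mathbf C\mathbf x$, which is an unconstrained MDP. Then multiply each $y_i$ by $1+(\mathbf C\mathbf x^t)_i/W$.

Feasibility gives $\mathbf y^\intercal\mathbf C\mathbf x^t\le\sum_iy_i$, so the final prices sum to at most $me^{T/W}$. Since $1+\rho\ge2^\rho$ for $\rho\in[0,1]$, the average of the $\mathbf x^t$ has loads at most $(W/T)\log_2m+\log_2e$.

**Theorem IV.1** (after Plotkin, Shmoys, and Tardos [18]). *If model (1) is feasible and $\gamma\ge3$, then $\lceil2W\log_2(2m)/\gamma\rceil$ calls to an unconstrained solver yield a policy with overuse at most $\gamma$.*

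**Dependence on the Number of Stages.** Now suppose the MDP has $H$ stages. We build $\mathbf x$ from zero by small multiplicative increments, guided by exponential prices, as in Young's algorithm [22]. The new ingredient is the order of the increments. Each increment in one layer is routed through all later layers before that layer moves again. Flow that is still in transit is then always small compared with flow that has already been routed.

Let $0<\eta\le1$, and assume without loss of generality that $1/\eta$ is an integer. Set

$$\epsilon=\frac{\eta}{4(H+3)},\quad K=\Big\lceil\frac{2\ln(2m)}{\eta}\Big\rceil,\quad R=\frac{2K}{\epsilon},\quad\zeta=\frac{\epsilon}{3HR},\quad\nu=\frac1{NHU^2}.$$

These choices give $(1+\epsilon)^{H+3}\le e^{\eta/4}\le1+\eta/2$.

In this section $j$ indexes state-action pairs, and $j\in A_s$ means that $j$ belongs to state $s$. The current $\mathbf x$ determines prices $y_i=\exp(K(\mathbf C\mathbf x)_i)$, their sum $\Phi$, and the costs-to-go

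$$Q_j=(\mathbf C^\intercal\mathbf y)_j+\sum_{s'}p(s'\mid j)V_{s'},\qquad V_s=\min_{j\in A_s}Q_j.$$

All of these are nondecreasing as $\mathbf x$ grows. Each state also has a *pending demand* $e_s\ge0$, the flow that has arrived at $s$ but has not yet been assigned an action.

A *push* on layer $\ell$ does the following at all $s\in\mathcal S_\ell$ simultaneously. It selects a set of *admissible* actions that includes every $j\in A_s$ with $Q_j\le(1+\epsilon/2)V_s$ and excludes every $j$ with $Q_j>(1+\epsilon)V_s$. It then chooses increments

$$0\le\Delta_j\le\zeta(x_j+\nu)$$

on the admissible actions, with total at most $e_s$. We require that either the total equals $e_s$, or every admissible $\Delta_j$ is at least half its upper bound. The push adds $\boldsymbol\Delta$ to $\mathbf x$, subtracts the total from $e_s$, and adds $\sum_jp(s'\mid j)\Delta_j$ to each $e_{s'}$ in the next layer.

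To *clear* layer $\ell$, we repeat two steps until it has no pending demand: push on layer $\ell$, and then, if $\ell<H$, clear layer $\ell+1$. A *batch* sets $e_s=w_s/R$ on $\mathcal S_1$ and clears layer 1. After $R$ batches, $\mathbf x\in\mathbb X$.

We show by induction on the pushes that no load exceeds $1+\eta$. Consider a push, and suppose that all loads were at most 2 before it. Let a superscript $+$ denote values just after this push, and let $\Phi^0$ be the value of $\Phi$ at the start of its batch.

Every push so far has raised $K(\mathbf C\mathbf x)_i$ by at most $K\zeta(2+\nu NU^2)\le3K\zeta\le\epsilon$. It has therefore raised $\Phi$ by at most $(1+\epsilon)K\,\mathbf y^\intercal\mathbf C\boldsymbol\Delta$, where $\mathbf y$ denotes the prices before that push. To add up these terms, define

$$\Lambda(\mathbf e,\mathbf V)=\sum_{\ell=1}^H(1+\epsilon)^{H-\ell+1}\sum_{s\in\mathcal S_\ell}e_sV_s.$$

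An admissible action $j$ at a state $s\in\mathcal S_\ell$ satisfies

$$(\mathbf C^\intercal\mathbf y)_j+(1+\epsilon)^{H-\ell}\sum_{s'}p(s'\mid j)V_{s'}\le(1+\epsilon)^{H-\ell}Q_j\le(1+\epsilon)^{H-\ell+1}V_s.$$

So a push that changes the demands from $\mathbf e$ to $\mathbf e'$ has $\mathbf y^\intercal\mathbf C\boldsymbol\Delta\le\Lambda(\mathbf e,\mathbf V)-\Lambda(\mathbf e',\mathbf V)$. Let $\bar e_s$ be the largest value of $e_s$ in the current batch so far. Summing by parts over the pushes of this batch, and using that $\mathbf V$ is nondecreasing, bounds the sum of the terms $\mathbf y^\intercal\mathbf C\boldsymbol\Delta$ by $\Lambda(\bar{\mathbf e},\mathbf V^+)$. Hence

$$\Phi^+-\Phi^0\le(1+\epsilon)^{H+1}K\sum_s\bar e_sV_s^+.\tag{4}$$

On the first layer $\bar e_s=w_s/R$, and feasibility gives $\sum_sw_sV_s^+\le\Phi^+$. This layer contributes at most $\Phi^+/R$ to the sum in (4).

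For layer $\ell+1$, let $\hat{\mathbf x}$ be the flow just before the latest push on layer $\ell$ in this batch. If there is no such push, the layer contributes nothing. Just before any push on layer $\ell$, all later layers have no pending demand. This has two consequences. First,

$$\bar e_s\le\zeta\sum_{j\text{ in layer }\ell}p(s\mid j)(\hat x_j+\nu),\qquad s\in\mathcal S_{\ell+1}.$$

Second, $\hat{\mathbf x}$ conserves flow at every state beyond layer $\ell$. Applying $V_s^+\le Q_j^+$ for $j\in A_s$, one layer at a time, gives

$$\sum_{j\text{ in layer }\ell}\hat x_jQ_j^+\le(\mathbf y^+)^\intercal\mathbf C\hat{\mathbf x}\le2\Phi^+.$$

Also $\nu\sum_jQ_j^+\le\Phi^+$, because $Q_j^+\le HU^2\Phi^+$. Layer $\ell+1$ therefore contributes at most $3\zeta\Phi^+$ to the sum in (4).

Since $1/R+3H\zeta=(1+\epsilon)/R$, inequality (4) becomes $\Phi^+-\Phi^0\le\mu\Phi^+$, where $\mu=(1+\epsilon)^{H+2}K/R\le\epsilon/(1+\epsilon)$. It follows that

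$$\ln\frac{\Phi^+}{\Phi^0}\le\frac{\mu}{1-\mu}\le(1+\epsilon)\mu\le\Big(1+\frac\eta2\Big)\frac KR.$$

The same bound holds for each earlier batch, and initially $\Phi=m$. Thus $\ln\Phi^+\le\ln m+(1+\eta/2)K$. Every load is at most $(\ln\Phi^+)/K\le1+\eta$, which completes the induction.

Next we count the pushes on layer $\ell$ during one clearing of that layer. Fix $s\in\mathcal S_\ell$. Prices stay in $[1,e^{2K}]$, so $V_s$ is either always zero or grows by a factor of at most $e^{2K}$ overall. The pushes therefore split into $O(K/\epsilon)$ consecutive runs, in each of which $V_s$ grows by a factor of at most $1+\epsilon/2$.

By monotonicity, an action $j$ that is best at the last push of a run is admissible throughout that run. Each push of the run that leaves $e_s>0$ multiplies $x_j+\nu$ by at least $1+\zeta/2$. Since $x_j\le1$, there are $O(\zeta^{-1}\log(2/\nu))$ such pushes. The demand $e_s$ does not increase during the clearing. Writing $L=\log(2NU)$, one clearing thus makes

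$$O\Big(\frac{K}{\epsilon\zeta}\log\frac2\nu\Big)=O\Big(\frac{H^4L^3}{\eta^5}\Big)$$

pushes on its own layer. The recursion has $H$ levels, so there are $(HL/\eta)^{O(H)}$ pushes in all.

Finally, short numbers suffice. Prices with relative error $\epsilon/20$ give each $Q_j$ to the same relative error in $H$ sweeps. Comparing these estimates against $1+3\epsilon/4$ times their minimum yields an admissible set. Flows and demands on layer $\ell$ can be kept as multiples of $\zeta\nu/(RU^\ell)$. To do so, we round each upper bound $\zeta(x_j+\nu)$ down to such a multiple, which loses at most half of it, and use prefix sums to truncate the total at $e_s$. The resulting procedure and its guarantee are as follows.

**Algorithm 1:** Given $\eta$, find a policy with overuse at most $1+\eta$ for a feasible $H$-stage MDP.

1) Scale the budgets to 1, set $\epsilon,K,R,\zeta,\nu$ as above, and set $\mathbf x=\mathbf 0$ and $\mathbf e=\mathbf 0$.
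2) Repeat $R$ times: set $e_s=w_s/R$ for $s\in\mathcal S_1$, and clear layer 1.
3) Return the stationary policy that chooses actions in proportion to $x_{s,a}$, acting arbitrarily at states without flow.

**Theorem IV.2.** *Suppose model (1) is feasible and has $H$ stages, and let $0<\eta\le1$ and $L=\log(2NU)$. Algorithm 1 returns a policy with overuse at most $1+\eta$. It uses $(HL/\eta)^{O(H)}$ sweeps, on numbers with $(HL/\eta)^{O(1)}$ bits. For fixed $H$ and $\eta$, and $U=N^{O(1)}$, its parallel time is $(\log N)^{O(H)}$.*

## V. Summary

Measured in sweeps, many budget constraints do make an MDP intrinsically harder, unless PSPACE = EXP. This is so even with a fixed discount factor and very large overuse. Under the stronger hypotheses of Theorem III.2, the cost of constant overuse is determined in two parameters. The exponent of the width is one, and the exponent of $\log N$ is linear in the number of stages.

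The results have limits. The reduction has qu-polynomial size, so it neither proves P-completeness nor excludes algorithms with $N^{o(1)}$ sweeps. For constant overuse, our hard instances have width at most $2^{O((\log N)^{1/3})}$. The lower bounds do not constrain the total work of sequential algorithms that update a few states at a time. Algorithm 1 can treat a cost objective as one more budget, but it does not give the super-optimal reward of [4]. Whether a polynomial-size reduction exists remains open.
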